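# AN EXAMPLE ON WHICH PARTIAL UPDATING SLOWS DOWN THE LONG-STEP PATH-FOLLOWING ALGORITHM FOR EVERY SAFEGUARDED LINESEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Den Hertog, Roos, and Vial combined the long-step barrier method with partial updating and a Goldstein–Armijo safeguard, without changing the order of its iteration bound. We show that on individual problems the loss can be as large as that bound allows. For any fixed values of the parameters of their algorithm, we construct linear programs with $n$ variables on which one outer iteration takes $O(\log\log n)$ inner iterations with exact Newton directions and an exact linesearch. With partial updating, the same outer iteration takes $\Omega(n)$ inner iterations and $\Omega(n\log n)$ coordinate updates, for every choice of step lengths that obeys the safeguard.

**Key words.** linear programming, interior point method, partial updating, Goldstein–Armijo rule, lower bound

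**AMS(MOS) subject classification.** 90C05

## 1. Introduction

Karmarkar [10] saved a factor $\sqrt n$ in arithmetic by resetting an entry of the scaling matrix only when it is off by a given factor $\rho>1$. Anstreicher [2] and Anstreicher and Bosch [3] made this partial updating compatible with a linesearch by means of a Goldstein–Armijo condition. Den Hertog, Roos, and Vial [5] carried it over to the long-step barrier method of Roos and Vial [12] and Gonzaga [7]. When the barrier parameter is multiplied by a fixed factor $1-\theta$, their algorithm recenters in $O(n)$ inner iterations, the same bound as for exact Newton directions.

Delayed updates are also basic to the fast short-step algorithm of Cohen, Lee, and Song [4]. The recent long-step algorithm of Jiang, Kyng, and Zöcklein [9] recenters by other means than Newton steps.

The case for partial updating in a long-step method thus rests on a comparison of two upper bounds. Here we compare the two algorithms on the same problem. For every fixed $\theta\in(0,1)$, $\rho>1$, and Goldstein–Armijo factor $\zeta\in(0,\frac12]$, we give problems and an outer iteration with two properties (Theorem 5.4).

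- With exact directions and an exact linesearch, safeguarded or not, $O(\log\log n)$ inner iterations suffice.
- With partial updating, $\Omega(n)$ inner iterations and $\Omega(n\log n)$ coordinate updates are needed, however the safeguarded step lengths are chosen.

On these problems partial updating therefore makes more updates than a method that resets every coordinate at every iteration. Letting $\rho$ tend to 1 only exchanges one cost for the other. For fixed $\theta$ and $\zeta$, and $\rho-1$ between a large multiple of $n^{-1/2}$ and $\theta/16$, a planar example forces $\Omega((\rho-1)n)$ iterations and $\Omega(n/(\rho-1))$ updates (Corollary 4.5).

The closest earlier result known to us is due to Powell [11]. He showed that Karmarkar's algorithm can take a number of iterations proportional to $n$ by following the boundary of a polygon. We take the polygon from him, and the use of repeated constraints from Deza, Nematollahi, and Terlaky [6]. Todd and Ye [13] proved a bound of order $n^{1/3}$ for long-step primal-dual methods. The bounds of [1], [6], and [8] come from a central path with many turns. None of these works concerns partial updating. In our example exact Newton steps recenter quickly, and the delay in the updates is what causes the difficulty.

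The main tool is a potential that shows the errors of partial updating to have a preferred sign. A shrinking coordinate is underweighted until it is reset, so the iterates approach the corresponding constraint too closely. In a polygon these errors accumulate until the iterates reach the boundary. The safeguard then forbids the long steps that could leave it.

Our results concern one outer iteration. They are asymptotic, and the constants are very large. We do not decide whether the factor $L$, or the bound on the number of updates, in [5] is sharp.

Section 2 introduces the potential and §3 the planar example. The lower bound is proved in §4, and the comparison with exact directions in §5.

*Notation.* We write $e$ for the all-one vector, $X=\operatorname{diag}(x)$, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. A superscript $+$ marks a quantity at the next iterate.

## 2. Properties of partial updating

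Consider the problem $\min\{c^Tx: Ax=b,\ x\ge0\}$, with barrier function
$$f(x,\mu)=\frac{c^Tx}{\mu}-\sum_i\ln x_i$$
and center $x(\mu)$. Given a working vector $\tilde x>0$, the direction $\tilde p$ minimizes $\nabla f^Tp+\frac12\|\tilde X^{-1}p\|^2$ subject to $Ap=0$. Put $\tilde\delta=\|\tilde X^{-1}\tilde p\|$. For $\tilde x=x$ we obtain the Newton direction $p$ and the measure $\delta$. By [5, §§2–3],
$$\delta=\min\{\|Xs/\mu-e\| : s\in c+\operatorname{range}A^T\},\tag{1}$$
and the minimum is attained at $Xs/\mu=e-X^{-1}p$. Moreover, $\delta/\rho\le\tilde\delta\le\rho\delta$ if all ratios $x_i/\tilde x_i$ lie in $[1/\rho,\rho]$.

A step $x^+=x+\alpha\tilde p$, with $\alpha>0$ and $x^+>0$, is *safeguarded* if
$$\Delta f:=f(x,\mu)-f(x^+,\mu)\ge\zeta\alpha\tilde\delta^2.\tag{2}$$
The algorithm of [5] takes the safeguarded step with the smallest value of $f$. It then resets $\tilde x_i:=x_i$ for each $i$ with $x_i/\tilde x_i\notin(1/\rho,\rho)$. The inner iterations stop when $\tilde\delta\le1/(2\rho)$, which implies $\delta\le\frac12$. By [5, Theorem 4.5], their number $P$ satisfies
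$$P\le\frac{12\rho^4\theta}{1-\theta}\,(\theta n+3\sqrt n)+4\rho^4.\tag{3}$$

The *unmodified algorithm* keeps $\tilde x=x$ and stops when $\delta\le\frac12$. It minimizes $f$ along $p$, either over all steps or over the safeguarded ones.

Our lower bound allows a wider class of update rules, with two thresholds $1<\sigma\le\rho$. After a step, coordinate $i$ must be reset if $x_i/\tilde x_i\notin[1/\rho,\rho]$, and it must be kept if $x_i/\tilde x_i\in(1/\sigma,\sigma)$. Otherwise the choice is free. We assume that $\sigma=\rho$, as in [5], or that $\rho\le\frac32$. Put
$$\varepsilon=\min\{\sigma-1,1\}.$$
A *run* is a sequence of steps along $\tilde p$, with resets of this kind, starting from $x=\tilde x=x^0$. The number of resets is denoted by $M$.

For a set $I$ of coordinates define
$$W=\sum_{i\in I}\frac1{x_i},\qquad \Lambda=\sum_{i\in I}\frac{\sigma+\sigma^{-1}-x_i/\tilde x_i}{\tilde x_i}.$$

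**LEMMA 2.1.** *At every iterate, $\frac12W\le\Lambda\le\rho^2W$. For a step together with the resets that follow it,*
$$\Lambda^+\ge\Lambda-\alpha\sum_{i\in I}\frac{\tilde p_i}{\tilde x_i^2}+\varepsilon\sum_{i\in I}\Big(\frac1{\tilde x_i^+}-\frac1{\tilde x_i}\Big)_+ .$$

*Proof.* With $q=x_i/\tilde x_i$, the $i$th term of $\Lambda$ is $q(\sigma+\sigma^{-1}-q)/x_i$. Its numerator is at most $(\sigma+\sigma^{-1})^2/4\le\rho^2$. If $\sigma=\rho$, the numerator equals $1+(\rho-q)(q-\rho^{-1})\ge1$. If $\rho\le\frac32$, it is at least $q(2-q)\ge\frac34$.

While $\tilde x$ is fixed, $\Lambda$ is affine in $x$, which gives the term in $\alpha$. A reset at ratio $q$ then adds
$$\frac{(1-q)(\sigma+\sigma^{-1}-1-q)}{x_i}$$
to $\Lambda$. For $q\ge\sigma$ this is positive. For $q\le1/\sigma$ it is at least $(\sigma-1)(1-q)/x_i=(\sigma-1)(1/x_i-1/\tilde x_i)$. □

In our examples we choose a feasible $x^0>0$ and set $c_i=1/x_i^0$. Then $x^0=x(1)$, and the level sets of $f$ are compact. We study the outer iteration with $\mu=1-\theta$, and omit $\mu$ from $f$.

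## 3. The planar example

Let $\Gamma_0=(11\rho)^{13}/\varepsilon$ and $K=10^5\rho^9/\varepsilon$. Given $n$, put
$$k=\Big\lfloor\frac{\theta^2n}{2\Gamma_0}\Big\rfloor,\quad n'=n-4k-1,\quad \Gamma=\frac{\theta^2n'}{k},\quad R=\frac{2k}\theta,\quad w_0=\frac{160k}{\Gamma}.$$
Let $\kappa\ge1$ be a number that will limit the step lengths; the example itself does not depend on it. Throughout §§3–4 we assume that
$$\theta^2n\ge2000\,\kappa\rho^4\Gamma_0^2.\tag{4}$$
Then $n'\ge n/2$ and $k\ge\theta^2n/(4\Gamma_0)$. It follows that
$$\Gamma\ge\Gamma_0\ge3\cdot10^8\rho^4K,\qquad w_*:=2\cdot10^4\kappa\rho^4\le w_0\le\frac{k}{10^6\rho^4K}.\tag{5}$$

The feasible set is parametrized by $(t,y)\in\mathbb R^2$. With $r=y-t^2$, the $n$ nonnegative variables are
$$x_i=y-2it+i^2=(t-i)^2+r,\qquad i\in I=\{-2k,\dots,2k\},$$
together with $n'$ copies of $z=R-t$. This is a problem in standard form with $n-2$ equations. Its feasible set is unbounded, which is repaired at the end of §4. Every feasible point with $|t|\le2k$ has $r\ge-\frac14$.

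The starting point is $(t,y)=(0,w_0^2)$. If $W^0$ is the value of $W$ there, then up to a constant
$$f=\nu y-\frac{n't}{(1-\theta)R}-\sum_{i\in I}\ln x_i-n'\ln(R-t),\qquad \nu=\frac{W^0}{1-\theta}.$$

**LEMMA 3.1.** *Let $|t|\le k$, $w\ge1$, and $x_i=(t-i)^2+w^2$. Then*
$$W<\frac5w,\qquad\Big|\sum_{i\in I}\frac{2(t-i)}{x_i}\Big|\le8 .$$
*If also $w\le k$, then $W\ge1/(2w)$ and $\sum_{i\in I}x_i^{-2}\ge1/(4w^3)$.*

*Proof.* The function $1/(s^2+w^2)$ is unimodal, with maximum $1/w^2$ and integral $\pi/w$. This gives the first bound.

The function $2s/(s^2+w^2)$ has total variation $4/w$. So the second sum is within 4 of the integral of this function over $[t-2k-\frac12,\,t+2k+\frac12]$. That integral is at most $\ln9$ in absolute value.

Finally, if $w\le k$, at least $w$ indices in $I$ satisfy $|t-i|\le w$, and these have $x_i\le2w^2$. □

We next compute $\tilde p$. Let $u$ be its $t$-component and $v+2tu$ its $y$-component, so that $\tilde p_i=v+2(t-i)u$. Define
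$$m_j=\sum_{i\in I}\frac{(2(t-i))^j}{\tilde x_i^2}\quad(j=0,1,2),\qquad B=\sum_{i\in I}\frac{2(t-i)}{x_i},$$
$$F_0=\frac{n'}{(1-\theta)R}-\frac{n'}{R-t},\qquad F=F_0-2t\nu,$$
and let $h$ be the sum of $\tilde z^{-2}$ over the copies of $z$. The equations for the direction are
$$m_0v+m_1u=W-\nu,\qquad m_1v+(m_2+h)u=F+B.\tag{6}$$
With $\beta=m_1/m_0$, they give
$$u=\frac{F+B-\beta(W-\nu)}{m_2-\beta m_1+h},\qquad v=\frac{W-\nu}{m_0}-\beta u.\tag{7}$$
By the Cauchy–Schwarz inequality, $\beta^2\le m_2/m_0$, and the denominator of $u$ lies in $(0,m_2+h]$. A step of length $\alpha$ gives $\Delta t=\alpha u$ and
$$x_i^+=x_i+\alpha v+2(t-i)\Delta t,\qquad r^+=r+\alpha v-(\Delta t)^2.\tag{8}$$

Put $\gamma=\Gamma/(1-\theta)$. For $|t|\le k$ we have $|t/R|\le\theta/2$, and hence
$$F_0=\frac{\gamma}{2\theta}\cdot\frac{\theta-t/R}{1-t/R}\in\Big[\frac\gamma4,\frac{3\gamma}4\Big].$$
Using $W^0<5/w_0$ and $z\ge R/2$, we obtain for $|t|\le k$
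$$0<k\nu<\frac{\gamma}{32},\qquad\frac{3\gamma}{16}<F<\gamma,\qquad h\le\frac{160\rho^2}{w_0}.\tag{9}$$

**LEMMA 3.2.** *If $|t|\le k$, then $\delta>1$.*

*Proof.* Suppose that $\delta\le1$. Let $s$ be the minimizer in (1), divided by $\mu$. Then $s\ge0$, and its common value $s_z$ on the copies of $z$ satisfies $n's_z\le(n'+\sqrt{n'})/z$. Dual feasibility reads
$$\sum_{i\in I}s_i=\nu,\qquad\sum_{i\in I}2i\,s_i+n's_z=\frac{n'}{(1-\theta)R}.$$
Therefore
$$\frac\gamma4\le F_0\le4k\nu+\frac{2\sqrt{n'}}R\le\frac\gamma8+\frac{\Gamma}{\theta\sqrt{n'}} .$$
This forces $\theta^2n'\le64$, whereas $\theta^2n'=k\Gamma>64$. □

## 4. Analysis of the algorithm with partial updating

Call a point with $|t|\le k$ *high* if $r\ge1$ and *low* if $r<1$. At a high point put $w=\sqrt r$. The first two lemmas show that the iterates become low after a short distance, whatever the step lengths are. The third shows that they cannot climb far again.

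**LEMMA 4.1.** *Every step from a high point with $w\le40\rho^2w_0$ satisfies*
$$0<\Delta t\le11\rho^2w,\qquad\alpha W\le\frac{\Delta t}{600Kw^2}.$$

*Proof.* By (5), $11\rho^2w\le k$. Lemma 3.1 gives
$$m_0\ge\frac1{4\rho^2w^3},\qquad m_2\le4\rho^2W\le\frac{20\rho^2}w,\qquad|\beta|\le9\rho^2w\le k.$$
By (9), the numerator of $u$ in (7) is at least
$$\frac{3\gamma}{16}-8-45\rho^2-\frac\gamma{32}\ge\frac\Gamma8,$$
and the denominator is at most $6420\rho^4/w$. Hence $u\ge3000Kw$ by (5). This shows that $\Delta t>0$, and it gives the bound on $\alpha W=W\Delta t/u$.

Next, $W/m_0\le20\rho^2w^2\le\rho^2wu$, so $v\le10\rho^2wu$. By (8), the point of the ray with $\Delta t=11\rho^2w$ has $r^+\le w^2-11\rho^4w^2<-\frac14$. It also has $|t^+|\le2k$, so it is infeasible, and the step ends before it. □

**LEMMA 4.2.** *Suppose that the iterates with indices $a,\dots,b$ are high and that $w_a\le w_0$. Then $w_j\le40\rho^2w_a$ for $a\le j\le b$, and*
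$$0<t_{b+1}-t_a\le16Kw_a .$$

*Proof.* By Lemmas 2.1 and 3.1, a high point satisfies $w\le5\rho^2/\Lambda$. If $w\le k$, it also satisfies $w\ge1/(4\Lambda)$. By (6), $\sum_{i\in I}\tilde p_i/\tilde x_i^2=W-\nu\le W$. So Lemma 2.1 gives
$$\Lambda^+\ge\Lambda-\alpha W+\varepsilon\sum_{i\in I}\Big(\frac1{\tilde x_i^+}-\frac1{\tilde x_i}\Big)_+.\tag{10}$$

Divide the indices $a,\dots,b$ into phases. A new phase begins as soon as $\Lambda$ is at least twice its value at the beginning of the current phase. Consider a phase that begins at index $g$, and put $U=1/\Lambda_g$. Then $1/(5\rho^2)\le U\le4w_a$. We claim that every index $j$ of this phase satisfies
$$\Lambda_j\ge\frac1{2U},\qquad t_j-t_g\le KU.\tag{11}$$

This is clear for $j=g$. Suppose that it holds for $g,\dots,j$. For these indices $l$ we have $1/(2U)\le\Lambda_l<2/U$, and therefore
$$U/8\le w_l\le10\rho^2U\le40\rho^2w_a.$$
Lemma 4.1 applies, and each of these steps has $0<\Delta t\le110\rho^4U\le KU$. Thus $t_{j+1}-t_g\le2KU$, and
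$$\sum_{l=g}^j\alpha_lW_l\le\frac{64\cdot2KU}{600KU^2}<\frac1{2U}.$$
By (10), $\Lambda_{j+1}\ge1/(2U)$.

Now suppose that $j+1$ belongs to the phase and that $t_{j+1}-t_g>KU$. The interval $[t_g+KU/2,\,t_g+KU]$ contains at least $KU/4$ integers $i$, all in $I$. Each of them lies in $[t_l,t_{l+1}]$ for some $l$ with $g\le l\le j$. Then
$$x_i^l\le(110\rho^4U)^2+(10\rho^2U)^2\le12200\rho^8U^2,\qquad x_i^g\ge K^2U^2/4 .$$
Consequently
$$\frac1{\tilde x_i^l}-\frac1{\tilde x_i^g}\ge\frac1{12200\rho^9U^2}-\frac{4\rho}{K^2U^2}\ge\frac1{12500\rho^9U^2}.$$
Summed over the steps $g,\dots,j$, the last term of (10) is therefore at least
$$\varepsilon\cdot\frac{KU}4\cdot\frac1{12500\rho^9U^2}=\frac2U .$$
So $\Lambda_{j+1}>2/U$, and $j+1$ begins a new phase. This contradiction establishes (11).

We have obtained the bound on $w_j$. We have also shown that a phase, including its last step, advances $t$ by at most $2KU$. The numbers $U$ are at least halved from one phase to the next, and the first is at most $4w_a$. Summation gives the bound on $t_{b+1}-t_a$. □

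The only restriction on step lengths that we need is
$$\alpha\le\kappa\max\{1,\Delta f\}.\tag{12}$$
It holds for all steps with $\alpha\le\kappa$, even if they increase $f$. It also holds for all safeguarded inner steps if $\kappa\ge4\rho^2/\zeta$, because these have $\tilde\delta>1/(2\rho)$.

**LEMMA 4.3.** *A step from a low point that satisfies (12) has $|\Delta t|\le w_*$ and $r^+\le w_*^2$.*

*Proof.* Since $\Delta f$ is concave in $\alpha$ and vanishes at 0, shorter steps also satisfy (12). As $w_*<k$, it is enough to treat steps with $|\Delta t|\le k$. For these, $r^+\ge-\frac14$.

Let $d=\min_{i\in I}x_i<\frac54$. At most two indices have $|t-i|<1$. The others have $x_i\ge\frac34(t-i)^2$, and their distances from $t$ on either side are at least $1,2,3,\dots$. Hence
$$W\le\frac2d+4.4\le\frac8d,\qquad m_0\ge\frac1{\rho^2d^2},\qquad m_2\le4\rho^2\Big(\frac2{d^2}+5.9\Big)\le\frac{45\rho^2}{d^2}.$$
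It follows that $|\beta|\le7\rho^2$. By (9), $m_2+h\le46\rho^2/d^2$.

Replacing $r$ by 1 changes the $i$th term of $B$ by at most $(1-r)/x_i$. So Lemma 3.1 gives $|B|\le8+\frac54W\le20/d$.

Define $S>0$ by $S^2=(\alpha v)_++\frac54$. From (8) we get $\alpha v\ge-\frac54$, $|\Delta t|\le S$, and $r^+\le S^2$. From (7) we get
$$S^2\le\tfrac54+8\rho^2\alpha d+7\rho^2S.\tag{13}$$
It remains to bound $\alpha d$.

First suppose that $\gamma d\ge800\rho^2$. The numerator of $u$ is then at least $5\gamma/32-76\rho^2/d\ge49\rho^2/d$. Hence $u\ge d$, and $\alpha d\le\Delta t\le S$.

Now suppose that $\gamma d<800\rho^2$. By the convexity of $-\ln(R-t)$, and by (9),
$$\Delta f\le F\Delta t-\nu\alpha v+\sum_{i\in I}\ln\frac{x_i^+}{x_i}\le2\gamma S+\sum_{i\in I}\ln\frac{x_i^+}{x_i}.$$
By (8),
$$\ln\frac{x_i^+}{x_i}\le\ln\Big(1+\frac{S^2}{x_i}\Big)+\frac{2(t-i)\Delta t}{x_i+S^2}.$$
Since $r+S^2\ge1$, the second terms add up to at most $8S$ by Lemma 3.1. The first terms add up to at most
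$$2\ln\Big(1+\frac{S^2}d\Big)+2\int_0^\infty\ln\Big(1+\frac{4S^2}{3s^2}\Big)ds\le\frac{2S}{\sqrt d}+8S.$$
Here we used $\ln(1+a^2)\le a$ and $\int_0^\infty\ln(1+a^2/s^2)\,ds=\pi a$ for $a\ge0$. Altogether $d\,\Delta f\le1623\rho^2S$.

In both cases, using (12) in the second, $\alpha d\le1623\kappa\rho^2S$. Now (13) gives $S\le13000\kappa\rho^4\le w_*$. □

**THEOREM 4.4.** *Assume (4), and put $D=440\rho^4w_*$. Consider a run on the planar example whose steps satisfy (12). Suppose that it reaches $|t|>k$, as it must in order to reach $\delta\le1$. Then its numbers of steps and resets satisfy*
$$P\ge\frac k{2D},\qquad M\ge\Big\lfloor\frac k4\Big\rfloor\Big\lfloor\log_{4\rho}\frac k{8D}\Big\rfloor .$$
*If $\ln\rho\le\theta/16$, then also*
$$M\ge\frac{n'\theta}{8\ln\rho+16\theta D/k}.$$

*Proof.* By Lemma 4.2 and (5), the first iterate that is not high is low and has $0\le t\le k/2$. Consider the part of the run from this iterate to the first one with $|t|>k$.

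By Lemma 4.3, each stretch of high iterates in this part begins with $w\le w_*\le w_0$. By Lemmas 4.1–4.3, every step in this part therefore starts at a point with $r\le D^2$ and has $|\Delta t|\le D$. This gives the bound on $P$.

Suppose that the run leaves at $t>k$, and let $i$ be an integer in $[3k/4,k]$. For each $s\in[D,k/8]$, some iterate of this part has $t\in[i-2s,i-s]$. At that iterate $s^2/2\le x_i\le5s^2$, and so
$$\frac{s^2}{2\rho}\le\tilde x_i\le5\rho s^2.$$
For $s=D(4\rho)^l$, $l=0,1,\dots$, these ranges are disjoint. Thus each such coordinate is reset at least $\lfloor\log_{4\rho}(k/8D)\rfloor$ times. If the run leaves at $t<-k$, use the integers in $[-k,-3k/4]$ in the same way.

Finally, $\ln z$ changes by at least $\theta/4$ over this part of the run. Since $D\le k/2$, it changes by at most $2\theta D/k$ in one step. So for each copy of $z$, the number $\ln\tilde z$ changes by at least $\theta/4-2\ln\rho\ge\theta/8$ in total, and by at most $\ln\rho+2\theta D/k$ at each reset. □

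*Bounding the feasible set.* In [5] the feasible set is assumed to be bounded. To arrange this, add a variable $Y-e^Tx\ge0$ with cost zero. We allow the planar example to be one of several independent blocks, each with $c_i=1/x_i^0$.

Up to a constant, the new barrier function is $f(x)-\ln(1-e^Tx/Y)$. For large $Y$, all descent runs therefore stay in the compact set $\{f\le f(x^0)+1\}$. On this set the directions $\tilde p$ are bounded, uniformly in $Y$ and in the admissible $\tilde x$. As $Y\to\infty$, the new variable thus changes $\delta$, $\Delta f$, and the numbers $\nu$ and $F$ in (6) by amounts that tend to zero, uniformly over all such runs.

Lemmas 4.1–4.3 use $\nu$ and $F$ only through the strict inequalities in (9). For large $Y$, Theorem 4.4 therefore remains valid, with $\Delta f$ in (12) denoting the decrease in the planar block. The inner iterations still cannot stop while $|t|\le k$. Also, $\delta(x^0,1)\to0$, so $x^0$ is an admissible starting point.

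**COROLLARY 4.5.** *There is an absolute constant $C$ with the following property. If $\zeta\varepsilon^2\theta^2n\ge C\rho^{32}$, there is a problem with $n+1$ variables and a bounded two-dimensional feasible set on which every safeguarded run satisfies the following bounds in the outer iteration $\mu=1-\theta$.*

- *$P\ge\zeta\varepsilon\theta^2n/(C\rho^{23})$. So for fixed $\rho=\sigma$ and $\zeta$, and $\theta\le\frac12$, no safeguarded linesearch improves the order of (3).*
- *If $\sigma=\rho\le1+\theta/16$, then also $M\ge\theta n/(C\varepsilon)$. Hence $PM=\Omega(\zeta\theta^3n^2)$.*

*Proof.* Take $\kappa=8\rho^2/\zeta$. Then (4) holds. For large $Y$, (2) implies (12) for the planar block. Insert the values of $k$ and $D$ in Theorem 4.4. For the second statement, note that $D/k=O(\varepsilon)$ by (4). □

## 5. Comparison with the unmodified algorithm

From now on $\theta$, $\rho=\sigma$, and $\zeta$ are fixed and $n\to\infty$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

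Let $x^*=x(1-\theta)$ and $\psi(s)=s-1-\ln s$. Then
$$G(x):=f(x)-f(x^*)=\sum_i\psi(x_i/x_i^*).$$
With $q_i=x_i/x_i^0$ we also have
$$f(x)-f(x^0)=\sum_i\Big(\frac{q_i-1}{1-\theta}-\ln q_i\Big).\tag{14}$$
Minimizing each term shows that $G(x^0)$ is at most $G_0:=\psi(1/(1-\theta))$ times the number of variables.

Consider a family of problems with $\asymp n$ variables. Call a family of points *regular* if $x_i\asymp x_i^*$ for all $i$, and
$$\|X^{-1}q\|_\infty^2\lesssim\|X^{-1}q\|^2/n\qquad\text{whenever }Aq=0.$$
Put $\eta=X^{-1}p$ and $\bar\alpha=1/(1+\|\eta\|_\infty)$.

**LEMMA 5.1.** *At regular points, $G\asymp\delta^2$ and $\bar\alpha\asymp1$. Every Newton step with $\alpha\le\bar\alpha$ is safeguarded and satisfies $\Delta f\gtrsim\alpha G$. Moreover, $G(x+\bar\alpha p)\lesssim G(x)^2/n$.*

*Proof.* Regularity gives $G\asymp\sum_i(x_i/x_i^*-1)^2\lesssim n$. Taking $s=\mu(X^*)^{-1}e$ in (1), we get $\delta^2\lesssim G$. Convexity gives $G\le\delta\|X^{-1}(x-x^*)\|\lesssim\delta\sqrt G$. So $G\asymp\delta^2$, and $\|\eta\|_\infty^2\lesssim G/n\lesssim1$.

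For $\alpha\le\bar\alpha$,
$$\Delta f=\alpha\delta^2-\sum_i\psi(1+\alpha\eta_i)\ge\alpha\delta^2-\frac{\alpha^2\delta^2}{2(1-\alpha\|\eta\|_\infty)}\ge\frac{\alpha\delta^2}2 .$$

The point $x^+=x+\bar\alpha p$ has $\bar\alpha\le x_i^+/x_i\le2$, so it is regular too. Using at $x^+$ the vector $s$ that is optimal in (1) at $x$, we find
$$\delta(x^+)^2\le\sum_i\big((1-\bar\alpha)\eta_i+\bar\alpha\eta_i^2\big)^2\le4\|\eta\|_\infty^2\delta^2\lesssim G^2/n .\qquad□$$

**LEMMA 5.2.** *In the planar example let $\mathcal S=\{G\le G_0n,\ W\le2\nu\}$. This set contains $x^0$, and its points are regular. There are constants $\alpha_0,g_0,g_1>0$, depending only on $\theta$ and $\rho$, with the following properties.*

(i) *An exact Newton step from $\mathcal S$ with $\alpha\le\alpha_0$ stays in $\mathcal S$ and has $G^+\le(1-g_1\alpha)G$.*

(ii) *Every point with $G\le g_0n$ lies in $\mathcal S$.*

*Proof.* We have $k\asymp n'\asymp R\asymp w_0\asymp n$ and $\nu\asymp1/n$. Also, $x_i^0\asymp n^2$ for $i\in I$. Both $x^0$ and $x^*$ lie in $\mathcal S$, since $W=(1-\theta)\nu$ at $x^0$ and $W=\nu$ at $x^*$.

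On $\mathcal S$, (14) gives $\sum_i(q_i+|\ln q_i|)\lesssim n$. Hence $z\asymp n$, $|t|\lesssim n$, and $\sum_{i\in I}x_i\lesssim n^3$. The last sum equals $(4k+1)y+\sum_{i\in I}i^2$. So $y\lesssim n^2$, and $x_i\lesssim n^2$ for $i\in I$.

Neighbouring $x_i$ differ by at most $Cn$ for some constant $C$. With $d=\min_{i\in I}x_i$ it follows that
$$2\nu\ge W\ge\sum_{j=0}^{2k}\frac1{d+Cnj}\ge\frac1{Cn}\ln\Big(1+\frac{2Cnk}d\Big).$$
Therefore $d\gtrsim n^2$. Thus $x_i\asymp n^2\asymp x_i^*$ for $i\in I$, and $z\asymp z^*$.

On $I$, the components of a feasible direction are affine in $i$. Such a function is at least half its largest absolute value, in modulus, on at least $k$ indices. The components for the copies of $z$ are all equal. This proves regularity.

For an exact Newton step, (6) gives $\sum_{i\in I}\eta_i/x_i=W-\nu$. Since $\|\eta\|_\infty\lesssim1$, we have for small $\alpha$
$$W^+=W-\alpha(W-\nu)+\sum_{i\in I}\frac{\alpha^2\eta_i^2}{x_i(1+\alpha\eta_i)}\le\Big(1-\frac\alpha2\Big)W+\alpha\nu\le2\nu .$$
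Together with Lemma 5.1 this gives (i).

If $W>2\nu$, then $x_i<x_i^*/2$ for some $i\in I$. Since $x_i-x_i^*$ is affine in $i$, we then have $|x_i/x_i^*-1|\gtrsim1$ for at least $k$ indices. So $G\gtrsim n$, which gives (ii). □

Exact Newton directions thus behave well on the planar example as long as the first steps are short. An exact linesearch need not take short steps, so we add independent blocks that force it to do so.

For $l=1,\dots,J$, block $l$ is parametrized by a number $\tau$ that starts at 0. Its variables are $Q\lceil\omega n\rceil$ copies of $1-\tau$ and $\lceil\omega n\rceil$ copies of $l\lambda-\tau$, where $0<J\lambda\le\theta$. Up to a constant, its barrier function is $\lceil\omega n\rceil\varphi_l$, where
$$\varphi_l(\tau)=-\frac{Q+1/(l\lambda)}{1-\theta}\,\tau-Q\ln(1-\tau)-\ln(l\lambda-\tau).$$
Its Newton direction $V_l=-\varphi_l'/\varphi_l''$ does not depend on $\omega$ or $n$.

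**LEMMA 5.3.** *Let $T>0$ and $0<\alpha_0\le(1-\theta)/2$. There are $\lambda$, $J$, and $Q$ with the following property. If all $J$ blocks take feasible Newton steps with common step lengths, then every step whose predecessors have total length at most $T$ is shorter than $\alpha_0$.*

*Proof.* Put $v_0=\theta\exp(-2T/(1-\theta))$. Choose $0<\lambda<\alpha_0v_0/6$ and $J=\lfloor\theta/\lambda\rfloor$. As $Q\to\infty$, each $V_l$ converges uniformly on $[-1,\,l\lambda-\lambda/2]$ to
$$V(\tau)=\frac{(1-\tau)(\theta-\tau)}{1-\theta}.$$

By induction, let the preceding steps be shorter than $\alpha_0$, with total length at most $T$. Apply the same step lengths to the recursion $\xi^+=\xi+\alpha V(\xi)$, starting at 0. On $[0,\theta]$ we have $\theta-\xi\le V(\xi)\le(\theta-\xi)/(1-\theta)$. So this sequence increases, and its last term $\xi$ satisfies $V(\xi)\ge\theta-\xi\ge v_0$.

Choose $l\le J$ with $\lambda\le l\lambda-\xi<2\lambda$. By the discrete Gronwall inequality, the iterates of block $l$ differ from those of the recursion by a quantity that tends to zero as $Q\to\infty$. This convergence is uniform over step sequences of total length at most $T$.

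So for large $Q$, the current point of block $l$ has $l\lambda-\tau\le3\lambda$ and $V_l(\tau)\ge v_0/2$. Feasibility now requires $\alpha<6\lambda/v_0<\alpha_0$. □

**THEOREM 5.4.** *Fix $0<\theta<1$, $\rho>1$, and $0<\zeta\le\frac12$. For arbitrarily large $n$ there is a linear program with $n$ variables, whose feasible set is bounded and has dimension independent of $n$, together with a point $x^0$ satisfying $\delta(x^0,1)\le1/(2\rho)$, such that the following hold for the outer iteration $\mu=1-\theta$ started at $x^0$.*

(a) *The unmodified algorithm, with or without the safeguard, takes $O(\log\log n)$ inner iterations.*

(b) *With partial updating and any safeguarded step lengths, $P=\Omega(n)$ and $M=\Omega(n\log n)$.*

*Proof.* Take the constants of Lemma 5.2, with $\alpha_0\le(1-\theta)/2$. Choose $T$ with $G_0\exp(-g_1T)\le g_0/2$, and then choose $\lambda,J,Q$ by Lemma 5.3. Form the product of the planar example in $n$ variables with the $J$ added blocks. The constant $\omega$ is fixed below, and is so small that the product has at most $2n$ variables. The extra factor does not affect the orders in the statement.

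The directions split over the blocks, and $G=G_{\rm pl}+G_{\rm add}$ is the sum of the planar part and the added part. Each variable of an added block occurs $\asymp n$ times. So, for fixed $\omega$, these blocks are regular wherever $G\lesssim n$.

*Part (a).* Call the steps whose predecessors have total length at most $T$ *early*. They are shorter than $\alpha_0$, so the planar block stays in $\mathcal S$ during them. After the last early step, $G_{\rm pl}\le g_0n/2$.

We show that $G_{\rm add}\le g_0n/2$ at that moment. The function $\varphi_l'$ is increasing and convex, and its zero $\tau_l^*$ is positive. Hence a Newton step with $\alpha\le1$ moves to the right from a point $\tau<\tau_l^*$, and stays in $[\tau_l^*,\tau]$ from a point $\tau\ge\tau_l^*$. In particular, $\tau\ge0$ throughout the early steps.

No step passes the minimizer on its line, so
$$\Delta f=\nabla f(x^+)^T(x-x^+)+\sum_i\psi(x_i/x_i^+)\ge\sum_i\psi(x_i/x_i^+).$$
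As $\Delta f\le2G_0n$, a step from $\tau<\tau_l^*$ satisfies
$$\psi\Big(\frac{l\lambda-\tau}{l\lambda-\tau^+}\Big)\le\frac{2G_0}\omega .$$
Consequently $l\lambda-\tau\ge\omega/C'$ throughout the early steps, where $C'$ does not depend on $\omega$ or $n$. With another such constant $C''$, this gives
$$G_{\rm add}\le J\lceil\omega n\rceil\big(C''+\ln(1/\omega)\big).$$
We fix $\omega$ so small that the right-hand side is at most $g_0n/2$ for large $n$.

After the early steps we thus have $G\le g_0n$. Since $G$ decreases, the planar block stays in $\mathcal S$ from then on, by Lemma 5.2(ii). So all iterates are regular for the product.

The linesearch does at least as well as the step $\bar\alpha$. By Lemma 5.1, there is a constant $C$ such that every iteration satisfies
$$\frac{G^+}n\le\min\Big\{\Big(1-\frac1C\Big)\frac Gn,\ C\Big(\frac Gn\Big)^2\Big\}.$$
Initially $G/n\le2G_0$, and $\delta^2\lesssim G$. Hence $\delta<\frac12$ after $O(\log\log n)$ iterations.

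Now add the variable $Y-e^Tx$, as in §4. The Newton direction and both linesearches depend continuously on $(x,1/Y)$ where $\delta>0$. So for large $Y$ the same iteration bound holds for the bounded problem.

*Part (b).* Take $Y$ large, and let $\tilde\delta>1/(2\rho)$ be the measure of the whole problem at an inner step. The added blocks are regular. By Lemma 5.1, their barrier functions decrease in this step by at most $G_{\rm add}\lesssim\delta^2\lesssim\tilde\delta^2$. The term of the last variable changes by an arbitrarily small amount. So (2) gives, for the planar block,
$$\Delta f_{\rm pl}\ge(\zeta\alpha-C_1)\tilde\delta^2,$$
with $C_1$ independent of $n$.

If $\alpha\ge2C_1/\zeta$, it follows that $\Delta f_{\rm pl}\ge\zeta\alpha/(8\rho^2)$. Thus the planar block satisfies (12) with $\kappa=\max\{2C_1,8\rho^2\}/\zeta$. This number is independent of $n$, so (4) holds for large $n$. The inner iterations cannot stop while $|t|\le k$. Theorem 4.4, with $k\asymp n$ and $D\asymp1$, gives both bounds. □

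In [5], each iteration and each coordinate update is charged $n^2$ operations, so that an iteration of the unmodified algorithm is charged $O(n^3)$. Combining Theorem 5.4 with (3) gives the following comparison.

**COROLLARY 5.5.** *For fixed $\theta$, $\rho$, and $\zeta$, consider the outer iteration of Theorem 5.4.*

- *The algorithm of [5] takes $\Theta(n)$ inner iterations, and no other safeguarded linesearch lowers this order. The unmodified algorithm takes $O(\log\log n)$.*
- *In the accounting of [5], the cost is $\Omega(n^3\log n)$ with partial updating and $O(n^3\log\log n)$ without it.*
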